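\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}

\title{Asymptotics of the Tweedie kernel estimator by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tweedie kernels are designed for data that combine exact zeros with continuous positive values. Lyu, Ouimet and Feng obtained the pointwise bias, variance and limiting normal law of the corresponding density estimator from a saddlepoint approximation, a growth bound for the series defining the kernel, and region-by-region estimates. We give a short proof of all three theorems that uses neither the saddlepoint approximation nor Stirling's formula. One integration by parts expresses the kernel as an expectation involving a compound Poisson vector. The ordinary central limit theorem then gives its Gaussian shape, and the Cauchy--Schwarz inequality bounds its tails. The proof works under a weaker boundary condition, which is also necessary for the estimator to have finite variance.
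\end{abstract}

\section{Introduction}

Costs, insurance claims and waiting times are often either exactly zero or spread continuously over the positive half-line. The study of such semicontinuous variables goes back at least to Aitchison~\cite{Aitchison}. For densities with restricted support, a common approach is to smooth with a kernel that has the same support, as with the Beta and Gamma kernels of Chen~\cite{Chen1999,Chen2000}; Hoffmann and Jones~\cite{HJ} treat several such kernels together through Gaussian approximations. Lyu, Ouimet and Feng~\cite{LOF} brought this approach to semicontinuous data by using the compound Poisson--Gamma laws of Tweedie~\cite{Tweedie} and J{\o}rgensen~\cite{Jorgensen}, which have an atom at zero of their own. Their main theorems give the bias, the variance and the asymptotic normality of the estimator at a fixed positive point.

These theorems require pointwise control of a kernel that is defined by an infinite series and can be unbounded near zero. The proof in~\cite{LOF}, the only earlier one known to us, starts by quoting a saddlepoint approximation that is uniform on compact sets. It then bounds the series by Stirling's formula, derives separate estimates near zero and near infinity, and splits each moment integral into three to five regions. A further moment, of order $2+\delta$, is estimated for Lyapunov's condition.

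The series need not be analyzed asymptotically at all. If $Z$ is the sum of a Poisson number $N$ of independent Gamma variables with shape $\alpha$ and scale $\beta$, then its density $k$ on $(0,\infty)$ satisfies
\begin{equation}\label{eq:idea}
t\,k(t)=\EE\{(Z/\beta-\alpha N)\,\ind(Z>t)\},\qquad t>0.
\end{equation}
The right-hand side can be handled by weak convergence and a second moment. Formulae of this kind are well known. Given $N$, \eqref{eq:idea} is the Stein identity for the Gamma law~\cite{DZ}. It is also an instance of the formula for the density of a sum in Laub, Salomone and Botev~\cite[Proposition~1]{LSB}, who credit the idea to Asmussen and Glynn~\cite{AG}; see~\cite{BBM} for integration by parts in the jump sizes of more general processes. Deducing tail bounds and convergence of densities from such a formula is a method of Malliavin calculus, developed for Gaussian functionals by Hu, Lu and Nualart~\cite{HLN}.

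The contribution of this paper is to apply that method to the Tweedie kernel, where it becomes elementary and replaces all six auxiliary results of~\cite[Appendix~A]{LOF}. It gives one bound valid on the whole half-line, and a monotonicity property of the series sharpens that bound at the origin. The bias then follows from the usual Taylor argument, as in~\cite{Chen2000,LOF}, the variance from dominated convergence, and asymptotic normality from the central limit theorem for bounded summands. We prove \eqref{eq:idea} directly and use only textbook probability.

Section~\ref{sec:estimator} recalls the estimator, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:conclusion} comments on the assumptions and on the integrated risk. The kernel estimates are proved in Appendix~\ref{app:aux} and the theorems in Appendix~\ref{app:proofs}.

\section{The semicontinuous model and the Tweedie kernel estimator}\label{sec:estimator}

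Let $X,X_1,X_2,\ldots$ be independent and identically distributed nonnegative variables. Suppose that $\PP(X=0)=p_0\in(0,1)$ and that $X$ has density $f$ conditionally on $X>0$. The target is the mixed density $g$, where $g(0)=p_0$ and $g(t)=(1-p_0)f(t)$ for $t>0$.

A power $p\in(1,2)$ and an evaluation point $x>0$ are fixed throughout. For a bandwidth $h>0$, put
\[
\alpha=\frac{2-p}{p-1},\qquad \lambda=\frac{x^{2-p}}{h(2-p)},\qquad \beta=h(p-1)x^{p-1},\qquad \sigma=(hx^p)^{1/2},
\]
so that
\begin{equation}\label{eq:relations}
x=\alpha\lambda\beta,\qquad \sigma^2=\alpha(1+\alpha)\lambda\beta^2 .
\end{equation}
Write $\gamma_a(t)=t^{a-1}e^{-t/\beta}/\{\Gamma(a)\beta^a\}$ for the Gamma density with shape $a$ and scale $\beta$. The Tweedie kernel is
\begin{equation}\label{eq:kernel}
K_h(0;x)=e^{-\lambda},\qquad K_h(t;x)=\sum_{j=1}^\infty \frac{e^{-\lambda}\lambda^j}{j!}\,\gamma_{j\alpha}(t),\quad t>0,
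\end{equation}
and the estimator of~\cite{LOF} is
\[
\widehat g_h(x)=\frac1n\sum_{i=1}^n K_h(X_i;x).
\]

\section{Main results}\label{sec:main}

We impose one condition at the evaluation point, two on the bandwidth $h=h(n)$, and one at the origin. Limits are taken as $n\to\infty$.

\begin{assumption}\label{ass:smooth}
The function $f$ is twice differentiable at $x$.
\end{assumption}

\begin{assumption}\label{ass:h}
The bandwidth satisfies $h\to0$.
\end{assumption}

\begin{assumption}\label{ass:nh}
The bandwidth satisfies $nh^{1/2}\to\infty$.
\end{assumption}

\begin{assumption}\label{ass:boundary}
The integral $\int_0^1 t^{2(\alpha-1)}f(t)\,\rd t$ is finite.
\end{assumption}

Each of these follows from the assumption with the same number in~\cite{LOF}. There, $f$ is twice continuously differentiable near $x$, and $t^{(2+\delta)(\alpha-1)}f(t)$ is integrable near zero for some $\delta>0$; the latter gives Assumption~\ref{ass:boundary} because $y^2\le1+y^{2+\delta}$ for $y\ge0$. The three theorems below therefore contain Theorems~3.1, 3.2 and~3.5 of~\cite{LOF}, respectively.

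We begin with the bias, which reflects the fact that the kernel has mean $x$ and variance $hx^p$.

\begin{theorem}\label{thm:bias}
Under Assumptions~\ref{ass:smooth}, \ref{ass:h} and~\ref{ass:boundary},
\[
\EE\{\widehat g_h(x)\}-g(x)=\tfrac12\,h\,x^p g''(x)+\oo(h).
\]
\end{theorem}

The variance reflects the Gaussian shape of the kernel. Its leading constant is
\[
v(x)=\frac{g(x)}{2\sqrt\pi\,x^{p/2}}.
\]

\begin{theorem}\label{thm:var}
Under Assumptions~\ref{ass:smooth}, \ref{ass:h} and~\ref{ass:boundary},
\[
\Var\{\widehat g_h(x)\}=v(x)\,n^{-1}h^{-1/2}+\oo(n^{-1}h^{-1/2}).
\]
\end{theorem}

Adding the squared bias to the variance recovers the mean squared error found in~\cite[Corollary~3.3]{LOF}.

\begin{corollary}
Under Assumptions~\ref{ass:smooth}, \ref{ass:h} and~\ref{ass:boundary},
\[
\mathrm{MSE}\{\widehat g_h(x)\}=\tfrac14x^{2p}g''(x)^2h^2+v(x)\,n^{-1}h^{-1/2}+\oo(h^2+n^{-1}h^{-1/2}).
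\]
If $g(x)g''(x)\ne0$, the sum of the two leading terms is smallest at $h=[v(x)/\{nx^{2p}g''(x)^2\}]^{2/5}$, where it equals $\frac54\{g(x)^4g''(x)^2/(16\pi^2)\}^{1/5}n^{-4/5}$.
\end{corollary}

The last theorem gives the limiting law. It allows $g(x)=0$, with a normal law of variance zero read as a point mass.

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{ass:smooth}--\ref{ass:boundary},
\[
n^{1/2}h^{1/4}\big(\widehat g_h(x)-\EE\{\widehat g_h(x)\}\big)\stackrel{d}{\longrightarrow}\mathcal N\big(0,v(x)\big).
\]
If also $nh^{5/2}\to\ell\in[0,\infty)$, then
\[
n^{1/2}h^{1/4}\big(\widehat g_h(x)-g(x)\big)\stackrel{d}{\longrightarrow}\mathcal N\big(\tfrac12x^pg''(x)\sqrt\ell,\;v(x)\big).
\]
\end{theorem}

\section{Concluding remarks}\label{sec:conclusion}

Besides shortening the proofs, the approach through \eqref{eq:idea} yields the exact boundary condition. The term $j=1$ in \eqref{eq:kernel} is at least a positive multiple of $t^{\alpha-1}$ on $(0,1]$. If Assumption~\ref{ass:boundary} fails, then $\EE\{\widehat g_h(x)^2\}=\infty$ for every $n$ and $h$, so the assumption is necessary for Theorem~\ref{thm:var}. It holds automatically for $p\le3/2$. For $p>3/2$ it is strictly weaker than the condition in~\cite{LOF}, as is shown by a density equal to $t^{1-2\alpha}/(\log t)^2$ near zero.

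The theorems are pointwise, and we do not assert the mean integrated squared error expansion stated in~\cite[Corollary~3.4]{LOF}. That expansion omits a contribution from the zero observations. To see this, take $p<3/2$ and $f(t)=te^{-t}$, which satisfy its hypotheses. For $0<x\le h^{1/(2-p)}$ we have $\lambda<2$, so $\EE\{\widehat g_h(x)\}\ge p_0e^{-2}$, whereas $g(x)\le x$. For small $h$, the integrated squared bias is therefore at least a positive multiple of $h^{1/(2-p)}$. Since $1/(2-p)<2$, this exceeds the order $h^2$ that the expansion predicts for $h=n^{-2/5}$. The integrated risk thus needs a separate analysis near the origin.

\appendix

\section{Auxiliary results}\label{app:aux}

In both appendices, $C$ is a finite constant that may change between occurrences and does not depend on $n$, $h$, $t$ or $z$. Bounds are asserted for all sufficiently small $h$.

Let $N$ be Poisson with mean $\lambda$, and let $\xi_1,\xi_2,\ldots$ be Gamma with shape $\alpha$ and scale $1$, all independent. Define
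\[
Z=\beta\sum_{i=1}^N\xi_i,\qquad S=\frac{Z-x}{\sigma},\qquad W=\frac{\sigma}{x}\Big(\frac Z\beta-\alpha N\Big).
\]
By \eqref{eq:kernel}, the law of $Z$ has density $K_h(\cdot\,;x)$ on $(0,\infty)$. The first lemma is \eqref{eq:idea} in these variables, and the second is the usual central limit theorem for a compound Poisson sum.

\begin{lemma}[Density formula]\label{lem:formula}
For $t=x+\sigma z>0$,
\[
\sigma K_h(t;x)=\frac xt\,\EE\{W\ind(S>z)\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
The function $u\gamma_a(u)$ vanishes at infinity and has derivative $(a-u/\beta)\gamma_a(u)$. Hence, for $j\ge1$,
\[
t\gamma_{j\alpha}(t)=\int_t^\infty(u/\beta-j\alpha)\gamma_{j\alpha}(u)\,\rd u
=\EE\{(Z/\beta-\alpha N)\ind(Z>t)\mid N=j\}.
\]
Multiply by $\PP(N=j)$ and sum. Since $Z/\beta-\alpha N$ is integrable and vanishes when $N=0$, this gives \eqref{eq:idea} with $k=K_h(\cdot\,;x)$. Now multiply by $\sigma/t$.
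\end{proof}

\begin{lemma}[Central limit theorem]\label{lem:clt}
The vector $(S,W)$ is centered, with $\EE(S^2)=\EE(SW)=1$ and $\EE(W^2)=1+\alpha$. As $h\to0$, it converges in law to a centered Gaussian vector $(S_0,W_0)$ with the same covariance matrix. Moreover, $\EE(e^{2|S|})\le C$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Fix $a,b\in\mathbb R$, and put $c=\{\alpha(1+\alpha)\}^{1/2}$ and $\eta_i=a\xi_i/c+bc(\xi_i-\alpha)/\alpha$. The law of $\eta_i$ does not depend on $h$, and \eqref{eq:relations} gives
\[
aS+bW=\lambda^{-1/2}\Big\{\sum_{i=1}^N\eta_i-\lambda\EE(\eta_1)\Big\}.
\]
This variable has mean zero and variance $\EE(\eta_1^2)=a^2+2ab+(1+\alpha)b^2$, which gives the moments. The function $M(s)=\EE(e^{s\eta_1})$ is analytic near $0$, and $\lambda\to\infty$. For each fixed $s\in\mathbb C$, conditioning on $N$ therefore yields
\[
\EE\{e^{s(aS+bW)}\}
=\exp\Big[\lambda\Big\{M\Big(\frac{s}{\sqrt\lambda}\Big)-1-\frac{s}{\sqrt\lambda}M'(0)\Big\}\Big]
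\longrightarrow\exp\big\{\tfrac12s^2\EE(\eta_1^2)\big\}.
\]
Taking $s=\mathrm i$ gives convergence in law by L\'evy's continuity theorem. Taking $(a,b)=(1,0)$ and $s=\pm2$ gives the last claim.
\end{proof}

The two lemmas yield everything that is needed about the kernel. Let $\varphi$ be the standard normal density. Put $B(t)=1+t^{\alpha-1}$ for $0<t\le1$ and $B(t)=1$ otherwise, so that Assumption~\ref{ass:boundary} says $\EE\{B(X)^2\}<\infty$.

\begin{proposition}[Kernel estimates]\label{prop:kernel}
Fix $\rho\in(0,x/2]$. As $h\to0$,
\begin{enumerate}[(i)]
\item $\sigma K_h(x+\sigma z;x)\to\varphi(z)$ for each $z\in\mathbb R$;
\item $\sigma K_h(t;x)\le Ct^{-1}e^{-|t-x|/\sigma}$ for all $t>0$;
\item $K_h(t;x)\le h^2B(t)$ for all $t\ge0$ with $|t-x|>\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
(i) Since $\PP(S_0=z)=0$, the variables $W\ind(S>z)$ converge in law to $W_0\ind(S_0>z)$. They are bounded in $L^2$, so their means converge. The covariances in Lemma~\ref{lem:clt} give $\EE(W_0\mid S_0)=S_0$, and thus
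\[
\EE\{W\ind(S>z)\}\longrightarrow\EE\{S_0\ind(S_0>z)\}=\varphi(z).
\]
Apply Lemma~\ref{lem:formula}, noting that $x/(x+\sigma z)\to1$.

(ii) Since $\EE(W)=0$, we have $\EE\{W\ind(S>z)\}=-\EE\{W\ind(S\le z)\}$. Apply the Cauchy--Schwarz inequality to the first form if $z\ge0$ and to the second if $z<0$. With Markov's inequality for $e^{2|S|}$, this gives
\[
|\EE\{W\ind(S>z)\}|\le\{(1+\alpha)\PP(|S|\ge|z|)\}^{1/2}\le Ce^{-|z|}.
\]
Apply Lemma~\ref{lem:formula} again.

(iii) Let $h$ be so small that $\beta<\min(1,x/2)$. If $t\ge\beta$ and $|t-x|>\rho$, then (ii) gives
\[
K_h(t;x)\le C\sigma^{-1}\beta^{-1}e^{-\rho/\sigma}.
\]
This holds in particular at $t=\beta$. By \eqref{eq:kernel}, $t^{1-\alpha}e^{t/\beta}K_h(t;x)$ is a power series in $t^\alpha$ with positive coefficients, so it increases with $t$. Hence, for $0<t<\beta$,
\[
K_h(t;x)\le e\,(t/\beta)^{\alpha-1}K_h(\beta;x)\le C\sigma^{-1}\beta^{-\alpha}e^{-\rho/\sigma}\,t^{\alpha-1}.
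\]
Finally, $K_h(0;x)=e^{-\lambda}$. Since $\sigma^2$, $\beta$ and $1/\lambda$ are constant multiples of $h$, each of the three expressions is at most $h^2B(t)$ for small $h$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:bias}}

Let $T$ be the second-order Taylor polynomial of $g$ at $x$. Since $Z$ has mean $x$ and variance $hx^p$,
\[
\EE\{T(Z)\}=g(x)+\tfrac12hx^pg''(x).
\]
Given $\varepsilon>0$, use Assumption~\ref{ass:smooth} to choose $\rho\in(0,x/2]$ such that $|g(t)-T(t)|\le\varepsilon(t-x)^2$ on $I=[x-\rho,x+\rho]$. Both $\EE\{K_h(X;x)\ind(X\in I)\}$ and $\EE\{g(Z)\ind(Z\in I)\}$ equal $\int_IK_h(t;x)g(t)\,\rd t$, so
\begin{align*}
\EE\{\widehat g_h(x)\}-\EE\{T(Z)\}
&=\EE\{(g-T)(Z)\ind(Z\in I)\}\\
&\qquad+\EE\{K_h(X;x)\ind(X\notin I)\}-\EE\{T(Z)\ind(Z\notin I)\}.
\end{align*}
The first term is at most $\varepsilon hx^p$ in absolute value. The second is $\OO(h^2)$ by Proposition~\ref{prop:kernel}(iii), since $\EE\{B(X)\}<\infty$. The third is also $\OO(h^2)$, because $T(t)/(t-x)^4$ is bounded outside $I$ and $\EE\{(Z-x)^4\}=\sigma^4\EE(S^4)\le Ch^2$ by Lemma~\ref{lem:clt}. Divide by $h$, let $h\to0$, and then let $\varepsilon\to0$. \qed

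\subsection{Proof of Theorem~\ref{thm:var}}

Choose $\rho\in(0,x/2]$ such that $g$ is bounded on $I=[x-\rho,x+\rho]$. Write $K_h(X_i;x)=U_i+R_i$, where
\[
U_i=K_h(X_i;x)\ind(X_i\in I),\qquad R_i=K_h(X_i;x)\ind(X_i\notin I).
\]
The kernel has total mass one, so $0\le\EE(U_1)\le\sup_Ig$. Parts (ii) and (iii) of Proposition~\ref{prop:kernel} give
\begin{equation}\label{eq:UR}
0\le U_1\le Ch^{-1/2},\qquad \EE(R_1^2)\le h^4\,\EE\{B(X)^2\}\longrightarrow0.
\end{equation}
Substituting $t=x+\sigma z$, we find
\[
\sigma\EE(U_1^2)=\int_{|z|\le\rho/\sigma}\{\sigma K_h(x+\sigma z;x)\}^2g(x+\sigma z)\,\rd z
\longrightarrow g(x)\int_{\mathbb R}\varphi(z)^2\,\rd z=\frac{g(x)}{2\sqrt\pi}.
\]
Indeed, the integrand converges by part (i) and the continuity of $g$ at $x$, and it is at most $Ce^{-2|z|}$ by part (ii). Since $\EE(U_1)$ is bounded and $\sigma=h^{1/2}x^{p/2}$, it follows that
\begin{equation}\label{eq:varU}
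h^{1/2}\Var(U_1)\longrightarrow v(x).
\end{equation}
The standard deviations of $U_1+R_1$ and $U_1$ differ by at most $\{\EE(R_1^2)\}^{1/2}$, which tends to zero. Hence $nh^{1/2}\Var\{\widehat g_h(x)\}=h^{1/2}\Var(U_1+R_1)\to v(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

With $U_i$ and $R_i$ as above,
\[
n^{1/2}h^{1/4}\big(\widehat g_h(x)-\EE\{\widehat g_h(x)\}\big)
=\sum_{i=1}^n\frac{h^{1/4}}{\sqrt n}\{U_i-\EE(U_i)\}
+\sum_{i=1}^n\frac{h^{1/4}}{\sqrt n}\{R_i-\EE(R_i)\}.
\]
The second sum has variance at most $h^{1/2}\EE(R_1^2)$, so it tends to zero in $L^2$. The first sum has independent centered terms, and its variance tends to $v(x)$ by \eqref{eq:varU}. If $v(x)=0$, it too tends to zero in $L^2$. Suppose that $v(x)>0$. By \eqref{eq:UR}, each term is bounded in absolute value by $C(nh^{1/2})^{-1/2}$, which tends to zero by Assumption~\ref{ass:nh}. The truncated second moments in Lindeberg's condition are then zero for large $n$, so the sum converges in law to $\mathcal N(0,v(x))$ by Lindeberg's theorem~\cite[Theorem~27.2]{Billingsley}. This proves the first assertion.

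If $nh^{5/2}\to\ell$, Theorem~\ref{thm:bias} gives
\[
n^{1/2}h^{1/4}\big(\EE\{\widehat g_h(x)\}-g(x)\big)
=(nh^{5/2})^{1/2}\big\{\tfrac12x^pg''(x)+\oo(1)\big\}\longrightarrow\tfrac12x^pg''(x)\sqrt\ell,
\]
and the second assertion follows from the first. \qed

\end{document}
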